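# The Sharp Phase Transition from Random Features to Fully Trainable Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially trainable networks combine a large group of random neurons with a smaller group of adjustable ones. For two-layer networks of width $m$ and trainable proportion $P$, He, Lao, Lu and Zhang proved the squared $L_2$ rate $O((\kappa_P\log(m/\delta)/m)^\alpha)$ on the unit ball of a reproducing kernel Hilbert space (RKHS) with spectral exponent $\alpha>1$. This paper determines the optimal rate under their assumptions. With $k=Pm$ trainable neurons, initialization mismatch $\kappa$, and $M=(1-P)m/\kappa$, the rate at confidence $1-\delta$ is

$$
\Bigg(k+1+\frac{M}{\log\big(e+\frac{M}{k+1}\big)+\frac{\log(1/\delta)}{k+1}}\Bigg)^{-\alpha}.
$$

We prove a matching lower bound for all $m$, $P$, $\kappa$ and $\delta\le1/2$. For fixed $\kappa$ and $\delta$, the factor $\log m$ is thus replaced by $\log(e+1/P)$ whenever $P>0$. The main tool is a dimension-free inequality for completing a random sum of rank-one operators with a few selected terms. For spherical biased-ReLU features, the new rate is exact in dimension $d=2$. For $d\ge3$, we remove the logarithm altogether, even when no hidden neuron is trained.

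## 1. Introduction

An approximation space can be drawn at random, or it can be designed. Random features are cheap, but they may leave some directions of the target class poorly represented. Trainable features can be placed where they are needed. He, Lao, Lu and Zhang [8] studied networks containing both kinds. Their main rate [8, Theorem 3.6] bounds the squared error by

$$
C\bigg(\Big(\frac{P}{\kappa_1^*}+\frac{1-P}{\kappa_0^*}\Big)\frac{m}{\log(63m/(20\delta))}\bigg)^{-\alpha}, \tag{1.1}
$$

where $\kappa_0^*\ge\kappa_1^*\ge1$ measure the sampling mismatch of the fixed and trainable groups. In their construction, the trainable group is sampled independently of the fixed one, and the resulting phase transition is a property of an upper bound. This leaves the following question:

> *What is the true order of the error when the trainable neurons can repair what the random neurons miss?*

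The answer resembles coupon collection. Collecting all $N$ coupons takes about $N\log N$ draws, whereas collecting all but $k$ takes about $N\log(N/k)$. For general features there are no coupons: a poorly represented direction may have small correlation with every single feature. We show that the same law nevertheless holds.

### 1.1. Main Results

**(i) The Optimal Rate for General Feature Maps.**

- *Upper bounds.* Theorem 3.1 gives a width condition without any spectral decay assumption. Theorem 3.2 deduces the rate in the abstract, for the same error as in (1.1) and under weaker assumptions.
- *Lower bounds.* Theorem 3.3 shows that this rate cannot be improved in any of $m,P,\kappa,\delta$, even if the trainable neurons depend on the target.
- *Location of the transition.* In the extremal examples, the normalized gain of the actual error tends to one exactly when $P=m^{-o(1)}$ (Corollary 3.5).

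The table compares effective widths, meaning quantities $w$ for which the guarantee is $O(w^{-\alpha})$. Here $m\to\infty$ and the mismatch is fixed.

| Regime | Bound (1.1) | (1.1) combined with [5, 6] | This paper |
|---|---|---|---|
| $P>0$ and $\delta$ fixed | $m/\log m$ | $Pm$ | $m/\log(e+1/P)$ |
| $P=1/\log m$, $\delta$ fixed | $m/\log m$ | $m/\log m$ | $m/\log\log m$ |
| $P=m^{-1/2}$, $\delta=e^{-\sqrt m}$ | $\sqrt m$ | $\sqrt m$ | $m/\log m$ |

**(ii) A Dimension Dichotomy for Spherical Biased-ReLU Features.**

- *The circle.* For $d=2$, the general rate is exact (Theorem 4.1).
- *Higher dimensions.* For $d\ge3$ and initialization scale $\tau$, the error is $O((1+Pm+(1-P)m/\tau)^{-(d+2)/(d-1)})$ (Theorem 4.2). This removes the logarithm from [8, Theorem 4.3] for every $P$.

### 1.2. Related Work

**Random Features.** Bach [2] bounded the required number of random features by the maximal ridge leverage times a logarithm, and [8] extends his argument to two groups. Random ReLU networks on Euclidean domains are treated in [12], also with a logarithmic loss. We use the operator framework of [2, 8], but select the trainable group after the fixed group is drawn.

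**Sampling Recovery.** Approximation by a common set of features is dual to $L_2$ recovery from point values. Dolbeault, Krieg and Ullrich [6] showed that optimally chosen points need no logarithmic oversampling. Chkifa, Dolbeault, Krieg and Ullrich [5] gave a constructive proof. The rate $k^{-\alpha}$ for the trainable group alone follows from these works and is not new here. It is also known that independent points can require the logarithm [10]. Our contribution is the joint dependence on the two groups.

**Matrix Inequalities.** Our potential joins the barrier of Batson, Spielman and Srivastava [4] to the trace exponential used for matrix Chernoff bounds [1, 15]. Barriers were applied to random vectors in [13], and to adding edges to a given graph in [9]. The additional step here is to charge a price for each selected vector and to control the optimally repaired potential by a supermartingale.

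For $d\ge3$ we estimate moments on a Fock space. This approach to matrix concentration is developed for Gaussian matrices in [3]. The principle that small correlations can remove logarithms appears in the random paving theorem of Bourgain and Tzafriri; see [16].

**Organization.** Section 2 fixes the setting. Sections 3 and 4 state the general and spherical results, and Section 5 discusses their scope. The proofs are in Appendices A and B.

## 2. Preliminaries and Problem Setting

**Notation.** We write $(a\otimes a)h=\langle a,h\rangle a$ and use $\preceq$ for the positive semidefinite order. The symbols $\lesssim$ and $\asymp$ hide positive constants.

### 2.1. Target Function Space

Let $\mu$ and $\rho$ be probability measures on $\mathcal X\subseteq\mathbb R^d$ and on a parameter space $\Theta$. Put $H=L_2(\mu)$. Throughout, $\phi\in L_2(\mu\otimes\rho)$ is a nonzero, jointly measurable feature map with $\phi_\theta=\phi(\cdot;\theta)\in H$. The operator

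$$
T=\int\phi_\theta\otimes\phi_\theta\,d\rho(\theta)
$$

is trace class, with eigenvalues $\eta_1\ge\eta_2\ge\cdots$. The target class is the unit ball $\mathcal B=\{T^{1/2}h:\|h\|\le1\}$ of the associated RKHS $\mathcal H_\rho$.

### 2.2. Model Space and Approximation Task

A network of width $m$ has $k=Pm$ trainable parameters $\theta_j\in\Theta$ and $n=m-k$ fixed parameters $\bar\theta_i$. The latter are drawn independently from $\rho_0=\gamma_0\rho$, where $\gamma_0>0$ almost everywhere on $\{\phi_\theta\ne0\}$. All output coefficients are free. With $\mathcal V$ the span of the $m$ features, define

$$
\mathcal E=\sup_{f\in\mathcal B}\ \inf_{\theta_1,\dots,\theta_k}\operatorname{dist}(f,\mathcal V)^2,
\qquad
\mathcal E^{\rm sh}=\inf_{\theta_1,\dots,\theta_k}\ \sup_{f\in\mathcal B}\operatorname{dist}(f,\mathcal V)^2 .
$$

The first error is the one bounded in (1.1). The second requires a hidden layer shared by all targets. Clearly $\mathcal E\le\mathcal E^{\rm sh}\le\eta_1$.

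Let $\psi_\theta=\gamma_0(\theta)^{-1/2}\phi_\theta$, with $\psi_\theta=0$ where $\gamma_0$ vanishes. For $\lambda>0$, the effective dimension and the maximal ridge leverage are

$$
N(\lambda)=\operatorname{tr}T(T+\lambda I)^{-1},
\qquad
D(\lambda)=\operatorname*{ess\,sup}_{\theta\sim\rho_0}\langle\psi_\theta,(T+\lambda I)^{-1}\psi_\theta\rangle .
$$

Finally, for $\delta\in(0,1)$, set

$$
\Lambda(t)=\log\Big(e+\frac t{k+1}\Big)+\frac{\log(1/\delta)}{k+1}.
$$

## 3. General Approximation Results

### 3.1. Approximation Bounds for General Feature Maps

**Theorem 3.1 (Approximation by Completion).** *Let $\lambda>0$ and $\delta\in(0,1)$.*

1. *Suppose that*
$$
n\ge3500\,D(\lambda)\,\Lambda(N(\lambda)). \tag{3.1}
$$
*Then, with probability at least $1-\delta$, there are $\theta_1,\dots,\theta_k\in\Theta$ such that every $f\in\mathcal B$ admits coefficients with*
$$
\Big\|f-\sum_{i=1}^n\bar\beta_i\psi_{\bar\theta_i}-\sum_{j=1}^k\beta_j\psi_{\theta_j}\Big\|^2\le\lambda,
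\qquad \|\bar\beta\|_2^2\le\frac{32}n,
\qquad \|\beta\|_2^2\le\frac1{12D(\lambda)} .
$$
*In particular, $\mathcal E^{\rm sh}\le\lambda$.*

2. *If $k\ge9000\,N(\lambda)$, then $\mathcal E^{\rm sh}\le\lambda$ for every realization of the fixed group.*

The trainable group enters (3.1) twice. It divides the effective dimension inside the logarithm by $k+1$, and it divides the cost of confidence by $k+1$.

### 3.2. Sharp Rates under Polynomial Spectral Decay

For $\kappa\ge1$, define

$$
M=\frac n\kappa,\qquad m_{\rm eff}=k+1+\frac{M}{\Lambda(M)}. \tag{3.2}
$$

**Theorem 3.2 (Polynomial Rates).** *Suppose that $\eta_j\le c_+j^{-\alpha}$ for all $j$, where $\alpha>1$, and that $D(\lambda)\le\kappa N(\lambda)$ for $0<\lambda\le\lambda_0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E\le\mathcal E^{\rm sh}\le C\,m_{\rm eff}^{-\alpha},
$$

*where $C$ depends only on $\alpha,c_+,\lambda_0$.*

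The assumptions of [8, Theorem 3.6] imply these hypotheses with $\kappa=\kappa_0^*$. Since $\kappa_1^*\ge1$ and $\Lambda(M)\le\log((e+m)/\delta)$, Theorem 3.2 implies (1.1).

**Theorem 3.3 (Matching Lower Bound).** *For every $\alpha>1$ there is a feature map with $j^{-\alpha}\le\eta_j\le2^\alpha j^{-\alpha}$ and the following property. For every $\kappa\ge1$, some initialization satisfies $D(\lambda)=\kappa N(\lambda)$ for all $\lambda>0$, and*

$$
\mathbb P\big(\mathcal E\ge c_\alpha\,m_{\rm eff}^{-\alpha}\big)>\delta
\qquad\text{for all }k,n\ge0\text{ and }0<\delta\le\tfrac12 .
$$

**Remark 3.4 (Independent Groups Are Insufficient).** In this example, suppose that the trainable parameters are chosen independently of the fixed group and of the target. Then the worst-case squared error is at least $c_\alpha'(k+1+M/\log(e+M))^{-\alpha}$ with probability greater than $1/2$. Thus no choice of the trainable sampling distribution in [8] can yield Theorem 3.2.

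### 3.3. Small-$P$ Phase Transition

Let $\mathcal E_\delta(P)=\inf\{t:\mathbb P(\mathcal E>t)\le\delta\}$. We apply the normalized gain of [8] to this actual error:

$$
G(P)=\frac{\mathcal E_\delta(0)-\mathcal E_\delta(P)}{\mathcal E_\delta(0)-\mathcal E_\delta(1)} .
$$

**Corollary 3.5 (Location of the Transition).** *Fix $\kappa$ and $\delta\le1/2$ in the example of Theorem 3.3. Uniformly in $m$ and $P$,*

$$
\mathcal E_\delta(P)\asymp\bigg(\frac1m\log\Big(e+\frac m{Pm+1}\Big)\bigg)^{\alpha}.
$$

*As $m\to\infty$, we have $G(P_m)\to1$ if and only if $P_m=m^{-o(1)}$.*

A vanishing trainable proportion therefore captures asymptotically all of the gain. This happens even for $\kappa=1$, when (1.1) does not depend on $P$.

## 4. Analysis of Spherical Biased-ReLU Features

We use the model of [8, Section 4]. Let $d\ge2$, let $\mu$ and $\rho$ be uniform on $\mathbb S^{d-1}$ and $\mathbb S^d$, and let $\phi(x;\theta)=(\omega^\top x+b)_+$ for $\theta=(\omega,b)$. By homogeneity, allowing trainable parameters in all of $\mathbb R^{d+1}$ gives the same networks. The initialization of scale $\tau\ge1$ has density

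$$
\gamma_0(\theta)=\tau^{-1}\big(1-b^2+b^2/\tau^2\big)^{-(d+1)/2}. \tag{4.1}
$$

Here $\eta_j\asymp j^{-\alpha}$ with $\alpha=(d+2)/(d-1)$ [8, Proposition 4.1]. In this section we take $\kappa=\tau$ in (3.2), so that $M=n/\tau$.

**Theorem 4.1 (Exact Rate on the Circle).** *For $d\ge2$ and $\delta\in(0,1)$, we have $\mathcal E^{\rm sh}\le C_d\,m_{\rm eff}^{-\alpha}$ with probability at least $1-\delta$. For $d=2$ and $\delta\le1/2$,*

$$
\mathcal E_\delta(P)\asymp m_{\rm eff}^{-4}
$$

*with absolute constants.*

Corollary 3.5 therefore also holds for ReLU networks on the circle. In higher dimensions, the bias makes strongly correlated pairs of random features rare, and the logarithm disappears.

**Theorem 4.2 (Logarithm-Free Rate for $d\ge3$).** *Let $d\ge3$ and $A\ge1$. With probability at least $1-(2+M)^{-A}$,*

$$
\mathcal E\le\mathcal E^{\rm sh}\le C_{d,A}\Big(1+Pm+\frac{(1-P)m}{\tau}\Big)^{-\frac{d+2}{d-1}} .
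$$

*With probability at least $1-e^{-1-M}$, the reverse inequality holds for $\mathcal E^{\rm sh}$, with a constant $c_d>0$.*

At $P=0$ we have $\mathcal E=\mathcal E^{\rm sh}$, so this gives the exact order of the random feature method.

## 5. Discussion and Conclusions

Theorems 3.2 and 3.3 identify the best rate obtainable from polynomial spectral decay and leverage compatibility. They also exhibit a mechanism for the phase transition that needs no mismatch: a small trainable group makes the random group more efficient by repairing its gaps.

The absolute constants have not been optimized, and at moderate widths the explicit condition in [8, Theorem 3.2] can be numerically smaller. For $d\ge3$ and $P>0$, our spherical lower bound concerns shared hidden layers only. As in [8], the results describe approximation capacity, and they do not assert that gradient descent finds the selected neurons.

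## Appendix A. Proofs of the Results in Section 3

**Outline.** Subsection A.1 proves the completion inequality and a lower-bound criterion. Subsection A.2 applies them to networks.

### A.1. Auxiliary Results

Fix $\ell\ge1$ and define

$$
g(y)=\begin{cases}e^{y-\ell},&y\le\ell,\\[2pt] \ell/(2\ell-y),&\ell\le y<2\ell,\end{cases}
\qquad F(y)=\int_0^y g(s)\,ds .
$$

For a symmetric matrix $X$, put $\Psi(X)=\operatorname{tr}F(X)$ if $X\prec2\ell I$, and $\Psi(X)=\infty$ otherwise. Since $F$ is convex and continuously differentiable, $\Psi$ is convex, with gradient $g(X)$ on its domain. The tangent at zero gives

$$
\Psi(X)\ge e^{-\ell}\operatorname{tr}X. \tag{A.1}
$$

**Lemma A.1 (Potential Estimates).** *Let $X\prec2\ell I$, $\|z\|\le1/2$, and $q=\langle z,g(X)z\rangle$.*

1. *If $q>1$, then $\Psi(X-\ell\,z\otimes z)<\Psi(X)-\ell/4$.*
2. *If $q\le1$, then $\Psi(X-z\otimes z)\le\Psi(X)-q/3$.*
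3. *If $\Sigma\succeq0$, $\operatorname{tr}\Sigma\le1/4$ and $\bar q=\operatorname{tr}\Sigma g(X)\le1$, then $\Psi(X+\Sigma/8)\le\Psi(X)+\bar q/6$.*

**Proof.** Let $R(y)=\ell/(2\ell-y)$. For $y\le\ell$ we have $1\le1/R(y)\le1+\ell-y\le e^{\ell-y}$. Hence

$$
R-1\le g\le R\quad\text{on }(-\infty,2\ell). \tag{A.2}
$$

The function $h=1/g$ is decreasing, and $-h'\le h+1$ wherever $h'$ exists. Since $g(a)-g(b)=g(a)g(b)(h(b)-h(a))$, it follows that

$$
(a-b)(g(a)-g(b))\le(a-b)^2\big[g(a)+g(b)+g(a)g(b)\big]. \tag{A.3}
$$

Now let $B\succeq0$ and $U+B\prec2\ell I$. Put $y_0=\operatorname{tr}Bg(U)$ and $y_1=\operatorname{tr}Bg(U+B)$. Convexity gives

$$
y_0\le\Psi(U+B)-\Psi(U)\le y_1. \tag{A.4}
$$

Take orthonormal eigenbases with $(U+B)e_i=a_ie_i$ and $Uf_j=b_jf_j$. Then

$$
y_1-y_0=\sum_{i,j}(a_i-b_j)\big(g(a_i)-g(b_j)\big)\langle e_i,f_j\rangle^2 .
$$

Moreover, $(a_i-b_j)^2\langle e_i,f_j\rangle^2=\langle e_i,Bf_j\rangle^2\le\langle e_i,Be_i\rangle\langle f_j,Bf_j\rangle$. Thus (A.3) yields

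$$
y_1-y_0\le(y_0+y_1)\operatorname{tr}B+y_0y_1. \tag{A.5}
$$

*For item 1,* put $U=X-\ell\,z\otimes z$ and $t=\langle z,R(X)z\rangle\ge q>1$. Since $R(U)^{-1}=R(X)^{-1}+z\otimes z$, the Sherman–Morrison formula gives $\langle z,R(U)z\rangle=t/(1+t)>1/2$. By (A.2), $\langle z,g(U)z\rangle>1/4$. Now apply (A.4) with $B=\ell\,z\otimes z$.

*For item 2,* take $B=z\otimes z$ and $U=X-B$, so that $y_1=q\le1$. Inequality (A.5) gives $q-y_0\le(q+y_0)/4+y_0$. Hence $y_0\ge q/3$, and (A.4) applies.

*For item 3,* take $U=X$ and $B=\Sigma/8$. By (A.2),

$$
\operatorname{tr}B(2\ell I-X)^{-1}\le\operatorname{tr}BR(X)\le5/32<1,
$$

so $X+B\prec2\ell I$. Here $y_0=\bar q/8\le1/8$ and $\operatorname{tr}B\le1/32$. Inequality (A.5) gives $27y_1\le33y_0$. Hence $y_1\le\bar q/6$, and (A.4) applies. ∎

**Proposition A.2 (Completion Inequality).** *Let $v:\Theta\to H$ be measurable with $\|v\|\le1/2$. Put $v_i=v(\bar\theta_i)$ and $\Sigma=\int v\otimes v\,d\rho_0$. For $\ell\ge1$, with probability at least*

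$$
1-\exp\big(4ne^{-\ell}\operatorname{tr}\Sigma-\ell(k+1)/3\big),
$$

*there are $\theta_1,\dots,\theta_k\in\Theta$ such that*

$$
\frac n{16}\Sigma\preceq\sum_{i=1}^nv_i\otimes v_i+\ell\sum_{j=1}^kv(\theta_j)\otimes v(\theta_j)+3\ell I. \tag{A.6}
$$

**Proof.** *The repaired potential.* First suppose that $v$ has finite range $\mathcal Z$, and work in the span of $\mathcal Z$. Define

$$
V(Y)=\inf\Big\{\Psi\Big(Y-\ell\sum_{j=1}^rz_j\otimes z_j\Big)+\frac{\ell r}4:\ r\ge0,\ z_j\in\mathcal Z\Big\}.
$$

By (A.1), a candidate of length $r$ has value at least

$$
e^{-\ell}\operatorname{tr}Y+(1-e^{-\ell})\ell r/4\ \ge\ e^{-\ell}\operatorname{tr}Y+\ell r/8. \tag{A.7}
$$

So the infimum is attained whenever it is finite. Set

$$
Y_t=\frac t{16}\Sigma-\frac12\sum_{i\le t}v_i\otimes v_i,
$$

and note that $V(Y_0)\le0$.

*The supermartingale.* Condition on $v_1,\dots,v_t$, and suppose $V(Y_t)<\infty$. Let $X=Y_t-\ell\sum_j z_j\otimes z_j$ come from a minimizer. Then $q(z)=\langle z,g(X)z\rangle\le1$ for every $z\in\mathcal Z$. Otherwise, appending $z$ would lower the value, by item 1 of Lemma A.1. In particular, $\bar q=\operatorname{tr}\Sigma g(X)=\mathbb Eq(v_{t+1})\le1$.

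Keep the same $z_j$ at time $t+1$. The new argument of $\Psi$ is the midpoint of $X+\Sigma/8$ and $X-v_{t+1}\otimes v_{t+1}$. Convexity and items 2 and 3 give

$$
V(Y_{t+1})\le V(Y_t)+\bar q/12-q(v_{t+1})/6 .
$$

By induction, every $V(Y_t)$ is finite. Since $e^{-q}\le1-q/2$ on $[0,1]$,

$$
\mathbb E\big[e^{6V(Y_{t+1})-6V(Y_t)}\,\big|\,v_1,\dots,v_t\big]\le e^{\bar q/2}(1-\bar q/2)\le1 .
$$

Consequently $\mathbb Ee^{6V(Y_n)}\le1$.

*The number of added vectors.* Let $r$ be the least length of a minimizer at time $n$, and put $S=\sum_i\|v_i\|^2$. By (A.7), $\ell r/3\le3V(Y_n)+\frac32e^{-\ell}S$. The Cauchy–Schwarz inequality and the bound $e^x\le1+2x$ on $[0,1]$ give

$$
\mathbb Ee^{\ell r/3}\le\big(\mathbb Ee^{3e^{-\ell}S}\big)^{1/2}\le\exp\big(3ne^{-\ell}\operatorname{tr}\Sigma\big). \tag{A.8}
$$

Since $\Psi$ is finite at the minimizer,

$$
\frac n{16}\Sigma\preceq\frac12\sum_{i=1}^nv_i\otimes v_i+\ell\sum_{j=1}^rz_j\otimes z_j+2\ell I. \tag{A.9}
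$$

*General range.* We may assume $\Sigma\ne0$. Let $\epsilon>0$. By separability, there is a measurable $\tilde v$ with finitely many values, all in $v(\Theta)\cup\{0\}$, such that $\tilde v=0$ on a set of probability at most $\epsilon$ and $\|v-\tilde v\|\le\epsilon$ elsewhere. Its second moment $\tilde\Sigma$ is within $2\epsilon$ of $\Sigma$ in trace norm. Also $\frac12\tilde v\otimes\tilde v\preceq v\otimes v+\epsilon^2I$ everywhere.

Choose $\epsilon$ so that $\operatorname{tr}\tilde\Sigma\le\frac43\operatorname{tr}\Sigma$ and $n\epsilon^2+n\epsilon/8\le1$. Apply (A.8) and (A.9) to $\tilde v$. By Markov's inequality, $r\le k$ with the stated probability. On this event, discard any zero $z_j$ and fill the remaining places with arbitrary parameters. This gives (A.6). ∎

**Lemma A.3 (From Operator Bounds to Approximation).** *If $T\preceq\lambda I+\sum_jw_j\,u_j\otimes u_j$ for finitely many $u_j\in H$ and $w_j>0$, then every $f\in\mathcal B$ has coefficients with*

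$$
\lambda^{-1}\Big\|f-\sum_j\beta_ju_j\Big\|^2+\sum_j\beta_j^2/w_j\le1 .
$$

**Proof.** Let $W(h,c)=\sqrt\lambda\,h+\sum_j\sqrt{w_j}\,c_ju_j$, so that $T\preceq WW^*$. By Douglas' lemma [7], this implies $T^{1/2}=WC$ for a contraction $C$. Thus $f=W(h,c)$ with $\|h\|^2+\|c\|_2^2\le1$. Take $\beta_j=\sqrt{w_j}\,c_j$. ∎

**Lemma A.4 (Lower-Bound Criterion).** *Let $a\ge1$, $B>0$ and $0<\delta\le1/2$. Suppose that measurable sets $\Theta_1,\dots,\Theta_J\subseteq\Theta$ and orthonormal functions $h_1,\dots,h_J\in H$ satisfy the following conditions.*

- *Every parameter lies in at most two of the sets, and $\rho_0(\Theta_j)\le a/(\kappa J)$.*
- *$h_j\perp\phi_\theta$ whenever $\theta\notin\Theta_j$.*
- *$\|\sum_{j\in S}h_j\|_{\mathcal H_\rho}^2\le B|S|$ for every index set $S$.*

*There is $C_a$, depending only on $a$, such that $J\ge C_am_{\rm eff}$ implies $\mathbb P(\mathcal E\ge1/(2B))>\delta$.*

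**Proof.** Let $r=4(k+1)$, and let $Z$ count the sets containing no fixed parameter. If $Z\ge r$, choose $r$ of their indices, forming a set $S$, and put $f=(Br)^{-1/2}\sum_{j\in S}h_j\in\mathcal B$. For any trainable parameters, at least $r-2k\ge r/2$ of these $h_j$ are orthogonal to $\mathcal V$. Bessel's inequality gives $\operatorname{dist}(f,\mathcal V)^2\ge1/(2B)$.

It remains to prove $\mathbb P(Z\ge r)>\delta$. Put $p=a/(\kappa J)$ and $u=np$. For large $C_a$ we have $J\ge r$, $rp\le1/2$ and $u\le a\Lambda(M)/C_a$. One of the two terms of $\Lambda(M)$ is at least half of it.

*Case 1: $\log(1/\delta)/(k+1)\ge\Lambda(M)/2$.* The first $r$ sets are all missed with probability at least

$$
(1-rp)^n\ge e^{-2ru}\ge\delta^{16a/C_a}>\delta .
$$

*Case 2: $\log(e+x)\ge\Lambda(M)/2$, where $x=M/(k+1)$.* For large $C_a$, we have $e^{3u}\le\sqrt{e+x}$ and

$$
\frac J{k+1}\ge C_a\Big(1+\frac x{2\log(e+x)}\Big)\ge256\sqrt{e+x}.
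$$

Hence $\mathbb EZ\ge Je^{-2u}\ge64re^u$.

Let $Z_i$ be the count when $\bar\theta_i$ is omitted, so that $0\le Z_i-Z\le2$. With $p_j=\rho_0(\Theta_j)$, the Efron–Stein inequality gives

$$
\operatorname{Var}Z\le\sum_i\mathbb E(Z_i-Z)^2\le2\sum_jnp_j(1-p_j)^{n-1}\le4u\,\mathbb EZ .
$$

By Chebyshev's inequality, $\mathbb P(Z<r)\le\mathbb P(Z<\mathbb EZ/2)\le16u/\mathbb EZ\le1/4$. ∎

### A.2. Proofs of the Main Results

**Proof of Theorem 3.1.** Write $N=N(\lambda)$ and $D=D(\lambda)$.

*For item 1,* put

$$
v(\theta)=(4D)^{-1/2}(T+\lambda I)^{-1/2}\psi_\theta,
$$

and restrict to a set of full $\rho_0$-measure on which $\|v\|\le1/2$. Then $\Sigma=T(T+\lambda I)^{-1}/(4D)$.

Take $\ell=n/(384D)\ge9\Lambda(N)$. This choice gives $e^\ell\ge e^8N/(k+1)\ge2304N/(k+1)$. The failure probability in Proposition A.2 is therefore at most

$$
\exp\big(384\,\ell Ne^{-\ell}-\ell(k+1)/3\big)\le e^{-\ell(k+1)/6}\le\delta .
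$$

The left side of (A.6) equals $6\ell\,T(T+\lambda I)^{-1}$. Multiply (A.6) on both sides by $(T+\lambda I)^{1/2}$, subtract $3\ell T$, and divide by $3\ell$. The result is

$$
T\preceq\lambda I+\frac{32}n\sum_{i=1}^n\psi_{\bar\theta_i}\otimes\psi_{\bar\theta_i}+\frac1{12D}\sum_{j=1}^k\psi_{\theta_j}\otimes\psi_{\theta_j}.
$$

Lemma A.3 gives the claim.

*For item 2,* if $N<1/2$, then $\eta_1<\lambda$ and the zero network suffices. Otherwise, consider the density $\langle\phi_\theta,(T+\lambda I)^{-1}\phi_\theta\rangle/N$, whose maximal leverage equals $N$. Apply item 1 to this density with $\delta=1/e$, with $\lfloor N\rfloor$ selected neurons, and with $\lceil8100N\rceil$ sampled neurons. Condition (3.1) holds because $3500(\log(e+1)+1)<8100$. A successful realization has at most $8101N+1\le k$ neurons, and we use all of them as trainable neurons. ∎

**Proof of Theorem 3.2.** For every $\lambda>0$,

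$$
N(\lambda)\le\int_0^\infty\frac{dt}{1+\lambda t^\alpha/c_+}=C_1\lambda^{-1/\alpha}.
$$

If $k\ge1$, apply item 2 of Theorem 3.1 with $\lambda=(9000C_1/k)^\alpha$. If $k=0$, use $\mathcal E^{\rm sh}\le c_+$. In both cases, deterministically,

$$
\mathcal E^{\rm sh}\lesssim(k+1)^{-\alpha}. \tag{A.10}
$$

If $n\ge1$, take $\lambda=(3500C_1\Lambda(M)/M)^\alpha$. Then $N(\lambda)\le M/(3500\Lambda(M))\le M$. When $\lambda\le\lambda_0$, condition (3.1) follows, so $\mathcal E^{\rm sh}\le\lambda$ with probability at least $1-\delta$. When $\lambda>\lambda_0$, we have $\mathcal E^{\rm sh}\le c_+\le c_+\lambda/\lambda_0$. Taking the better of this bound and (A.10) proves the theorem. ∎

**Proof of Theorem 3.3 and Remark 3.4.** Let $\mathcal X=\Theta=[0,1)$ with Lebesgue measure. Let $h_I$ be the normalized Haar function of the dyadic interval $I$, and define

$$
\phi(x;\theta)=\sum_I|I|^{\alpha/2}h_I(x)h_I(\theta).
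$$

Since $\sum_{|I|=2^{-j}}h_I(\theta)^2=2^j$ and $\alpha>1$, the series converges in $H$, uniformly in $\theta$. We have $T=\sum_I|I|^\alpha h_I\otimes h_I$, which gives the eigenvalue bounds. Also $\langle\phi_\theta,(T+\lambda I)^{-1}\phi_\theta\rangle=N(\lambda)$ for every $\theta$.

Let $\gamma_0=1/\kappa$ on $[0,1/2)$ and $\gamma_0=2-1/\kappa$ elsewhere. Then $D(\lambda)=\kappa N(\lambda)$.

Take $a=1$, and let $J$ be the least power of two with $J\ge C_am_{\rm eff}$. The $J$ dyadic intervals of length $1/(2J)$ in $[0,1/2)$, together with their Haar functions, satisfy Lemma A.4 with $B=(2J)^\alpha$. This proves the theorem.

For the remark, condition on the trainable parameters. Take a power of two $J$ comparable to a sufficiently large multiple of $k+1+M/\log(e+M)$. Discard the at most $k\le J/2$ intervals containing a trainable parameter. The Haar functions of the remaining intervals are orthogonal to all trainable features. Apply the proof of Lemma A.4 to these intervals, with $k=0$ and $\delta=1/2$. ∎

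**Proof of Corollary 3.5.** Theorems 3.2 and 3.3 give $\mathcal E_\delta(P)\asymp m_{\rm eff}^{-\alpha}$. For fixed $\kappa$ and $\delta$,

$$
m_{\rm eff}\asymp\frac m{\log(e+m/(k+1))}.
$$

Indeed, both sides are of order $m$ if $k\ge m/2$. Otherwise $M\asymp m$, and $k+1$ is at most a constant times the right side.

Hence $\mathcal E_\delta(1)/\mathcal E_\delta(0)\to0$. So $G(P_m)\to1$ exactly when $\log(e+m/(P_mm+1))=o(\log m)$, which means $P_m=m^{-o(1)}$. ∎

## Appendix B. Proofs of the Results in Section 4

**Outline.** Subsection B.1 proves a concentration inequality for vectors that are rarely correlated, and then estimates the correlations of ReLU features. Subsection B.2 proves the two spherical theorems. Implicit constants depend only on $d$ unless stated otherwise.

### B.1. Auxiliary Results

**Proposition B.1 (Concentration under Rare Correlations).** *Let $\nu$ be a finite non-atomic measure on $\Theta$, and let $v:\Theta\to H$ be measurable with $\|v\|\le1$. Put $\Pi_\theta=v(\theta)\otimes v(\theta)$, and suppose that $Q=\int\Pi_\theta\,d\nu\preceq LI$ with $L\ge1$.*

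*Fix an integer $p\ge1$, and call $\theta,\theta'$ close if $|\langle v(\theta),v(\theta')\rangle|>1/p$. Suppose that*

$$
\sup_\theta\nu\{\theta':\theta'\text{ is close to }\theta\}\le\epsilon,
\qquad p^2\epsilon\le e^{-2p/\sqrt L}. \tag{B.1}
$$

*If $\Xi$ is a Poisson process of intensity $\nu$, then $Z=\sum_{\theta\in\Xi}\Pi_\theta-Q$ satisfies*

$$
\mathbb P\big(\|Z\|>22\sqrt L\big)\le e^{-2p}\operatorname{tr}Q .
$$

**Proof.** *Chaos representation.* Let $\mathfrak F_j$ be the space of symmetric functions in $L_2(\nu^j;H)$, with $\mathfrak F_0=H$. We use two standard facts about multiple Poisson integrals $I_j$ [11], applied coordinatewise. First, $(f_j)\mapsto\sum_jI_j(f_j)/\sqrt{j!}$ is an isometry from $\bigoplus_j\mathfrak F_j$ into the square-integrable $H$-valued random variables. Second, for bounded kernels, with symmetrization understood,

$$
I_1(h)I_j(f)=I_{j+1}\big(h(\theta_0)f\big)+jI_j\big(h(\theta_1)f\big)+jI_{j-1}\Big(\int h(\theta)f(\theta,\cdot)\,d\nu(\theta)\Big).
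$$

Under the isometry, multiplication by $Z$ therefore acts on bounded kernels as $\mathsf C+\mathsf N+\mathsf C^*$. For $f\in\mathfrak F_j$, these operators are

$$
(\mathsf Cf)(\theta_0,\dots,\theta_j)=\frac1{\sqrt{j+1}}\sum_{i=0}^j\Pi_{\theta_i}f(\theta_{-i}),
\qquad
\mathsf Nf=\sum_{i=1}^j\Pi_{\theta_i}f,
\qquad
\mathsf C^*f=\sqrt j\int\Pi_\theta f(\theta,\cdot)\,d\nu(\theta).
$$

Here $\theta_{-i}$ omits the entry $\theta_i$. All three operators preserve boundedness. Every norm below is taken on orders $j<p$.

*The creation operator.* Expand $\|\mathsf Cf\|^2$. The diagonal terms contribute at most $L\|f\|^2$. With $v_i=v(\theta_i)$, the other terms sum to

$$
j\int\langle v_0,v_1\rangle\,\langle v_0,f(\theta_{-0})\rangle\,\langle v_1,f(\theta_{-1})\rangle\,d\nu^{j+1}
\le j\int|\langle v_0,v_1\rangle|\,\langle v_0,f(\theta_{-0})\rangle^2\,d\nu^{j+1},
$$

by symmetry and $2|ab|\le a^2+b^2$. Integrate first in $\theta_0$, separating the points close to $\theta_1$ from the others. This gives the bound $j(L/p+\epsilon)\|f\|^2$. Hence $\|\mathsf C\|$ and $\|\mathsf C^*\|$ are at most $\sqrt{3L}$.

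Split $\mathsf C=\mathsf C_0+\mathsf C_1$, where $\mathsf C_1$ retains the $i$th summand only when $\theta_i$ is close to another entry. The triangle inequality gives

$$
\|\mathsf C_1\|\le\zeta:=p\sqrt\epsilon\le e^{-p/\sqrt L}\le1 .
$$

*Tracking close pairs.* Say that a tuple has defect at most $s$ if deleting at most $s$ entries leaves no close pair. The operators $\mathsf C_0,\mathsf N,\mathsf C^*$ preserve the property of being supported on such tuples. The operator $\mathsf C_1$ increases $s$ by at most one.

On a tuple of defect at most $s$, the Gram matrix of the retained vectors has absolute row sums at most $2$. Thus $\|\sum_i\Pi_{\theta_i}\|\le2+s$. On functions supported on these tuples, $\mathsf A=\mathsf C_0+\mathsf N+\mathsf C^*$ therefore has norm at most

$$
2\sqrt{3L}+3+s\le7\sqrt L+s\le7\sqrt L\,e^{s/\sqrt L}.
$$

*The moment bound.* For $h\in H$, the random vector $Z^ph$ corresponds to $(\mathsf A+\mathsf C_1)^{p-1}\mathsf Ch$. Expand this power into words. In a word with $s$ letters $\mathsf C_1$, every intermediate function is supported on tuples of defect at most $s$. Therefore

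$$
\big(\mathbb E\|Z^ph\|^2\big)^{1/2}
\le\|\mathsf Ch\|\sum_{s=0}^{p-1}\binom{p-1}s\big(\zeta e^{p/\sqrt L}\big)^s(7\sqrt L)^{p-1-s}
\le(8\sqrt L)^{p-1}\|\mathsf Ch\| .
$$

Since $\|\mathsf Ch\|^2\le\langle h,Qh\rangle$, summing over an orthonormal basis gives $\mathbb E\operatorname{tr}Z^{2p}\le(8\sqrt L)^{2p}\operatorname{tr}Q$. Markov's inequality finishes the proof, because $8e<22$. ∎

We next record the harmonic formulas of [8, Proposition 4.1, Lemmas C.2 and C.3]. Write $\theta=(\sqrt{1-b^2}\,u,b)$. Under $\rho$, the direction $u$ is uniform and independent of $b$, and $b$ has a bounded density. The space of spherical harmonics $Y$ of degree $j$ has dimension $N_j\asymp(j+1)^{d-2}$, and

$$
TY=\xi_jY,\qquad\langle\phi_\theta,Y\rangle=\chi_j(b)Y(u),\qquad\chi_j(b)^2\lesssim\xi_j\asymp(j+1)^{-(d+2)}. \tag{B.2}
$$

For $j\ge2$, the coefficient $\chi_j(b)$ vanishes when $|b|\ge1/\sqrt2$. Otherwise,

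$$
\chi_j(b)=c_j\sqrt{1-b^2}\,(1-t^2)^sJ_{j-2}^{(s,s)}(t),
\qquad t=\frac{-b}{\sqrt{1-b^2}},\quad s=\frac{d+1}2,\quad c_j\asymp j^{-s}. \tag{B.3}
$$

The Jacobi polynomials $J_j^{(s,s)}$ are orthogonal for the weight $(1-t^2)^s$, with squared norms of order $1/(j+1)$ [14, (4.3.3)]. Change variables in (B.3), using $|db/dt|\le1$ and $(1-t^2)^{2s}\le(1-t^2)^s$, and bound the terms $j=0,1$ separately. This gives

$$
\mathbb E_b\Big|\sum_jz_j\chi_j(b)\Big|^2\lesssim\sum_jz_j^2\xi_j. \tag{B.4}
$$

**Lemma B.2 (Correlations of ReLU Features).** *Let $d\ge3$, $K\ge2$ and $\lambda=K^{-(d+2)}$. There is $C_0=C_0(d)$ such that, with $D_0=C_0K^{d-1}$, the vectors $v(\theta)=D_0^{-1/2}(T+\lambda I)^{-1/2}\phi_\theta$ have norm at most one and satisfy*

$$
\sup_\theta\rho\{\theta':|\langle v(\theta),v(\theta')\rangle|>1/p\}\lesssim(p^2/K)^d\qquad(p\ge1).
$$

**Proof.** Let $\mathcal P_j$ be the Legendre polynomial in dimension $d$, normalized by $\mathcal P_j(1)=1$. The addition formula and (B.2) give

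$$
\langle v(\theta),v(\theta')\rangle=\frac1{D_0}\sum_{j\ge0}\frac{\chi_j(b)\chi_j(b')}{\xi_j+\lambda}N_j\,\mathcal P_j(u^\top u').
$$

Put $a_j=\xi_j/(\xi_j+\lambda)\lesssim\min\{1,(K/(j+1))^{d+2}\}$. Splitting each sum at $K$ shows that

$$
\sum_ja_jN_j\lesssim K^{d-1},\qquad
\sum_j\frac{a_jN_j}{\sqrt{j+1}}\lesssim K^{d-3/2},\qquad
\sum_ja_j^2N_j^2\lesssim K^{2d-3}.
$$

The first estimate gives $\|v\|\le1$ for a suitable $C_0$.

Let $\vartheta$ be the angle between $u$ and $u'$. We have $|\mathcal P_j(\cos\vartheta)|\le1$, and $|\mathcal P_j(\cos\vartheta)|\lesssim((j+1)\sin\vartheta)^{-(d-2)/2}$ by [14, Theorem 7.32.2]. For $d\ge3$, these imply $|\mathcal P_j(\cos\vartheta)|\lesssim((j+1)\sin\vartheta)^{-1/2}$. The second estimate therefore gives

$$
|\langle v(\theta),v(\theta')\rangle|\lesssim(K\sin\vartheta)^{-1/2}.
$$

A correlation above $1/p$ thus requires $\sin\vartheta\lesssim p^2/K$. This confines $u'$ to a set of measure $O((p^2/K)^{d-1})$.

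For each fixed $u'$, inequality (B.4) and the third estimate give

$$
\mathbb E_{b'}\langle v(\theta),v(\theta')\rangle^2\lesssim D_0^{-2}\sum_ja_j^2N_j^2\lesssim1/K .
$$

So, given $u'$, a correlation above $1/p$ has probability $O(p^2/K)$. Multiplying the two bounds proves the lemma. ∎

### B.2. Proofs of the Main Results

Formula (4.1) implies

$$
\gamma_0\ge1/\tau,\qquad\rho_0\{|b|<1/\sqrt2\}\le2^{(d+1)/2}/\tau. \tag{B.5}
$$

Every feature with $|b|\ge1/\sqrt2$ is the restriction of an affine function to the sphere.

**Proof of Theorem 4.1.** *Upper bound.* By (B.2), (B.5) and the addition formula, for every $\lambda>0$,

$$
D(\lambda)\le\tau\sup_b\sum_j\frac{N_j\chi_j(b)^2}{\xi_j+\lambda}\le C_d\,\tau N(\lambda).
$$

Apply Theorem 3.2 with $\lambda_0=1$. Since $\Lambda$ is increasing, replacing $M$ by $M/C_d$ reduces $m_{\rm eff}$ by a factor of at most $C_d$.

*Lower bound.* Let $d=2$. By (B.2), $\|f\|_{\mathcal H_\rho}^2\asymp\|f\|^2+\|f''\|^2$, where derivatives are taken in arc length. Partition the circle into $J$ equal half-open arcs. Let $\Theta_j$ consist of the parameters with $|b|<1/\sqrt2$ for which $\omega^\top x+b$ has a zero in the $j$th arc.

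Each parameter belongs to at most two of these sets. Rotation invariance and (B.5) give $\rho_0(\Theta_j)\le6/(\tau J)$. If $\theta\notin\Theta_j$, then $\phi_\theta$ agrees on the $j$th arc with an element of $\operatorname{span}\{1,x_1,x_2\}$.

Fix a four-dimensional subspace of $C_c^\infty(0,1)$, and rescale it to the $j$th arc. The rescaled space contains a function $h_j$ of unit norm that is orthogonal to $1,x_1,x_2$. Equivalence of norms on the fixed subspace gives $\|h_j''\|\lesssim J^2$. The $h_j$ have disjoint supports, so Lemma A.4 applies with $a=6$ and $B\lesssim J^4$. Take $J=\lceil C_am_{\rm eff}\rceil$. ∎

**Proof of Theorem 4.2.** *Upper bound.* In this part, constants may also depend on $A$. By (A.10), it suffices to prove $\mathcal E^{\rm sh}\lesssim M^{-\alpha}$ when $M$ exceeds a constant $M_0(d,A)$.

By (B.5), $\rho_0$ is a mixture in which $\rho$ has weight $1/\tau$. We may therefore realize the fixed group so that it contains the first $n_1$ terms of an i.i.d. sequence with law $\rho$, where $n_1\sim\operatorname{Bin}(n,1/\tau)$ is independent of the sequence.

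Let $n_2\sim\operatorname{Poisson}(M/2)$ be independent of both. The first $n_2$ terms form a Poisson process $\Xi$ of intensity $\nu=(M/2)\rho$. Scalar Chernoff bounds at the threshold $3M/4$ give $\mathbb P(n_2>n_1)\le2e^{-M/32}$. Outside this event, $\Xi$ is contained in the fixed group.

Set $a=(A+1)(d-1)$ and $L=\max\{44,4a\}^2$. Choose $K$ in Lemma B.2 so that $LD_0=M/2$, and put $p=\lceil a\log K\rceil$. Then

$$
K^{d-1}\asymp M,\qquad\lambda\asymp M^{-\alpha},\qquad Q=L\,T(T+\lambda I)^{-1}\preceq LI .
$$

Lemma B.2 allows $\epsilon\lesssim p^{2d}/K$, whereas $e^{-2p/\sqrt L}\ge e^{-1}K^{-1/2}$. Hence (B.1) holds for large $M$.

By Proposition B.1, $\|Z\|\le22\sqrt L\le L/2$, except with probability at most $K^{-2a}M/2\lesssim M^{-2A-1}$. For large $M_0$, the two failure probabilities sum to at most $(2+M)^{-A}$.

On the remaining event, $\sum_{\theta\in\Xi}\Pi_\theta\succeq Q-(L/2)I$. Multiplying on both sides by $(T+\lambda I)^{1/2}$ and rearranging gives

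$$
T\preceq\lambda I+\frac4M\sum_{\theta\in\Xi}\phi_\theta\otimes\phi_\theta .
$$

Lemma A.3 now yields $\mathcal E^{\rm sh}\le\lambda$.

*Lower bound.* Let $n_0$ count the fixed neurons with $|b|<1/\sqrt2$. This variable is binomial, with mean at most $2^{(d+1)/2}M$ by (B.5). Since $\mathbb Ee^{n_0}\le e^{2\mathbb En_0}$, we have $n_0\le1+M+2\mathbb En_0$ with probability at least $1-e^{-1-M}$.

On this event, every choice of trainable parameters gives

$$
r=\dim\mathcal V\le k+n_0+d+1\lesssim k+1+M .
$$

The span of the first $r+1$ eigenfunctions of $T$ contains a unit vector $h\perp\mathcal V$, and $\sqrt{\eta_{r+1}}\,h\in\mathcal B$. The worst-case squared error of $\mathcal V$ is therefore at least $\eta_{r+1}\gtrsim(k+1+M)^{-\alpha}$. ∎
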